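\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\VCdim}{\mathrm{VCdim}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\errmis}{err_{\mathrm{mis}}}
\newcommand{\errabs}{err_{\mathrm{abs}}}

\title{Probing an Abstaining Learner:\\ Tight Bounds in the Injection Budget, Feedback and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

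\begin{document}
\maketitle

\begin{abstract}
In the adversarial injection model, correctly labeled adversarial examples are mixed into an i.i.d.\ stream from a distribution $\D$, and the learner pays for its mistakes and for abstaining on i.i.d.\ rounds. Edelman and Goel showed that losing oracle access to $\D$ raises the error from logarithmic to $\Omega(\sqrt T)$. Their adversary injects on almost every round and ignores the learner. They asked whether adaptive adversaries can do more, and whether samples from $\D$ can replace the oracle.

We determine the optimal error up to universal constants. Suppose the adversary makes at most $K$ injections and sees the learner's outputs in $r$ batches, while the learner holds $n$ private unlabeled samples. For VC dimension $d\ge2$ and $K\ge d\ln^2(T/d)$, the worst-case error is
\[
\Theta\Bigl(d\log\frac Td+\min\Bigl\{K,\ \frac{T\sqrt{dK}}{n},\ \frac{Tdr}{n}\Bigr\}\Bigr).
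\]
Thus neither abstention nor the sample improves on empirical risk minimization until $n\approx T\sqrt{d/K}$. For fixed $d$ and an unrestricted adversary, $\Theta(T^{3/2}/\log T)$ samples are necessary and sufficient to match the oracle. In the lower bound, the adversary uses its injections to locate the learner's sample. We embed this attack in a class of VC dimension two by means of a theorem on finite inverse monoids. In the upper bound, the learner leaks information at a rate governed by the number of injections rather than the number of rounds.
\end{abstract}

\section{Introduction}
A deployed classifier mostly sees ordinary inputs, and occasionally sees inputs chosen to fool it. If it may decline to answer, one can hope that it stays reliable on both kinds while answering nearly all ordinary ones.

The \emph{adversarial injection} model of \citet{GHMS} makes this precise. In each of $T$ rounds the instance is either drawn from a distribution $\D$ or chosen by an adversary, and the learner is not told which. One concept from a class of VC dimension $d$ supplies all labels. The \emph{combined error} is the number of wrong predictions plus the number of abstentions on i.i.d.\ rounds.

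With an exact oracle for $\D$, the combined error is logarithmic in $T$ \citep{GHMS,BEGNY}. Without one, \citet{EG} proved a lower bound of $\Omega(\sqrt T)$, already for $d=1$. Their construction is extreme in three ways. All but about $\sqrt T$ rounds are injected, although the model is meant for streams that are mostly clean. The adversary never looks at the learner's outputs. And the learner starts with no data from $\D$. Edelman and Goel note that simulating the oracle naively takes $T^{O(d)}$ samples. They ask how many are really needed, and what adaptivity adds. We study the three resources together:
\begin{center}
\emph{How much damage can a few adaptive injections do,\\ and how many clean samples does it take to prevent it?}
\end{center}

\subsection{Our contributions}
We give the learner $n$ unlabeled draws from $\D$, hidden from the adversary. We allow the adversary $K$ injections and show it the learner's outputs in $r$ batches. The usual adaptive adversary has $K=r=T$.

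\paragraph{Injections as probes.}
A learner uses its sample to decide which instances look suspicious, so its decisions carry information about the sample. We show that an adversary can always exploit this.

\begin{theorem}[Lower bound, informal]
For each $d\ge2$ there is a class of VC dimension at most $d$ on which every learner either makes $\Omega(K)$ mistakes or abstains on $\Omega(T\min\{1,\sqrt{dK}/n,dr/n\})$ i.i.d.\ rounds.
\end{theorem}

Against oblivious adversaries, mistakes can be traded smoothly for abstentions \citep{YB,BEGNY}. Here the abstention bound persists until the number of mistakes is a constant fraction of the whole injection budget.

\paragraph{Learners that protect their sample.}
We match the bound with learners that consult subsamples. The main difficulty is that the adversary sees $T$ outputs, and $T$ may be far larger than $K$. We arrange that an output leaks almost nothing unless many subsamples disagree with the true label. This gives the exact rate.

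\begin{theorem}[Optimal rate, informal]
For $d\ge2$ and $K\ge d\ln^2(T/d)$, the optimal combined error over classes of VC dimension $d$ is $\Theta\bigl(d\log(T/d)+\min\{K,T\sqrt{dK}/n,Tdr/n\}\bigr)$.
\end{theorem}

For fixed $d\ge2$ and $K=T^\kappa$ with $0<\kappa\le1$, the required sample sizes are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & error $o(K)$ & error $O(\log T)$\\ \hline
outputs seen at once ($r=T$) & $n=\omega(T^{1-\kappa/2})$ & $n=\Omega(T^{1+\kappa/2}/\log T)$\\
outputs never seen ($r=1$) & $n=\omega(T^{1-\kappa})$ & $n=\Omega(T/\log T)$
\end{tabular}
\end{center}
So polynomially many samples replace the oracle for every VC class, with an exponent that does not depend on $d$. However, when outputs are visible, the sample must be polynomially longer than the stream, even if a vanishing fraction of the stream is injected.

\subsection{Related Work}
\paragraph{The injection model.}
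For known $\D$, \citet{BEGNY} improved the $O(d^2\log T)$ bound of \citet{GHMS} to $O(d\log T)$. For unknown $\D$ and oblivious adversaries, \citet{YB} gave sublinear error for all VC classes, and \citet{BEGNY} obtained the optimal rate $\Theta(\sqrt{dT})$. The guarantees for unknown $\D$ and adaptive adversaries assume more structure: inference or certificate dimension \citep{EG}, reduction dimension \citep{YB,BEGNY}, or small brackets \citep{Mon}. The lower bounds in these papers use oblivious adversaries and do not exceed order $\sqrt{dT}$ in combined error. The case $n=0$, $K=T$ of our bound shows that some extra structure is necessary, which was asked in \citep{YB}. The learners in \citep{YB,BEGNY} also evaluate potentials on clean samples, which they guess from the stream. Our voting rule is a variant of their rules and that of \citep{GHMS}.

\paragraph{Adaptive data analysis.}
Our attack uses the scores of \citet{Tardos} in the manner of interactive fingerprinting codes. \citet{HU} and \citet{SU} used such codes to prove lower bounds for adaptive statistical queries. There the queries are arbitrary functions. Here each must be a correctly labeled instance of a fixed class of VC dimension two. Our upper bound builds on the leave-many-out analysis of subsampling by \citet{Blanc}, which follows \citet{FS}, and on mutual information bounds for bias \citep{RZ}. Paying only for unexpected answers is the idea behind the sparse vector technique and target charging \citep{CL}. We prove a version for mutual information that loses no logarithmic factors.

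\paragraph{Extending partial symmetries.}
\citet{Hru} showed that the partial automorphisms of a finite graph extend to automorphisms of a larger finite graph. We also need to control how the translates of the original structure overlap. This comes from the solution of the $F$-inverse cover problem by \citet{ABO}, which we use as a black box.

\section{Preliminaries}
\paragraph{Notation.}
Let $\C\subseteq\{\pm1\}^\X$ have VC dimension at most $d$, where $d\ge1$. For $V\subseteq\C$, write $V_{x\to y}=\{h\in V:h(x)=y\}$. For a tuple $Z=(z_1,\dots,z_n)$ and $R\subseteq[n]$, write $Z_R=(z_i)_{i\in R}$. Information is measured in nats, and all implied constants are universal. Fractions with denominator $n=0$ are read as $+\infty$. As usual, we assume that the functions of samples defined below are measurable.

\subsection{Adversarial injections with limited resources}
The rounds are divided into $r\le T$ consecutive \emph{stages} of length at most $\lceil T/r\rceil$. All parameters and the stages are public.

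\begin{protocol}
The adversary fixes $\D$ and $c^\star\in\C$, possibly at random. The learner privately receives $Z\sim\D^n$. Then, for $t=1,\dots,T$:
\begin{enumerate}
\item The adversary picks a hidden bit $q_t$, subject to $\sum_tq_t\le K$.
\item If $q_t=0$, then $x_t$ is a fresh draw from $\D$. Otherwise the adversary picks $x_t$.
\item Both players see $x_t$. The learner outputs $\hat y_t\in\{\pm1,\perp\}$ and then sees $y_t=c^\star(x_t)$.
\item If a stage ends, the adversary is shown the outputs of that stage.
\end{enumerate}
\end{protocol}
We write $V_0=\C$ and $V_t=(V_{t-1})_{x_t\to y_t}$ for the version spaces.

\paragraph{Objective.}
Let
\[
\errmis=\sum_{t=1}^T\1[\hat y_t=-y_t],\qquad \errabs=\sum_{t=1}^T\1[\hat y_t=\perp\wedge\ q_t=0].
\]
We write $\Rate(d,T,K,r,n)$ for the minimax value of $\E[\errmis+\errabs]$, with a supremum taken over all classes of VC dimension at most $d$.

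\section{The limits of sample access}\label{sec:lower}

\begin{theorem}[A class that can be probed]\label{thm:lower}
For every $d\ge2$ there is a class $\C$ on a countable domain, with $\VCdim(\C)\le d$, such that the following holds. Let $K,r\in[T]$ and $n\ge0$, and put
\[
\mu=\min\Bigl\{1,\ \frac{\min\{\sqrt{dK},\,dr\}}{400\,n}\Bigr\}.
\]
There is an adversary against which every learner satisfies
\[
\frac{96\,\E[\errmis]}{K}+\frac{8\,\E[\errabs]}{\mu T}\ge1 .
\]
This remains true if the learner is given the labels of $Z$.
\end{theorem}

\paragraph{Proof Sketch}
Take $d=2$. The distribution $\D$ spreads mass $\mu$ over a large set of negative points, called \emph{users}. The sample contains a set $H$ of about $\mu n$ users. Each injected point comes with a set $F$ of users who \emph{vouch} for it. We design the class so that the learner perceives only $F\cap H$, and so that a point with $F\cap H=\emptyset$ looks exactly like a fresh user.

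The adversary maintains a set $A$ of active users, and its positive injections have $F=A$. A good learner must predict $-1$ when no one in $H$ vouches, and must not do so when all of $A\cap H$ vouches. The adversary also injects negative \emph{probes} with random sets $F$. A learner that separates the two extremes has outputs on probes that correlate with the users in $A\cap H$. The adversary deactivates users whose correlation is large. Each user can absorb a total correlation of $O(\sqrt K+K/r)$ before being deactivated, whereas a good learner generates $\Omega(K)$. So a good learner needs $|H|=\Omega(\min\{\sqrt K,r\})$.

The target must be fixed in advance, so it contains the positive injections of all possible runs. These form a tree. We impose two rules: points on different branches determine the concept, and two points on one branch force their positive ancestors. These rules keep the VC dimension at two. The indistinguishability we need is a family of partial symmetries of the tree and the users. We extend them to a finite group, and let the class consist of the translates of the target. Appendix~\ref{app:lower} gives the full proof.

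\section{A Voting-Based Framework for Learning}\label{sec:upper}

\begin{definition}[Votes]
Let $\Gamma(V,Z_R)$ be the number of labelings of $Z_R$ realized by $V$. Define
\[
\vote(V,Z_R,x)=\begin{cases}
+1&\text{if }\Gamma(V_{x\to-1},Z_R)\le\frac23\Gamma(V,Z_R),\\
-1&\text{otherwise, if }\Gamma(V_{x\to+1},Z_R)\le\frac23\Gamma(V,Z_R),\\
\perp&\text{otherwise.}
\end{cases}
\]
Given a subsample size $m$, let $P_t$ be the distribution of $\vote(V_{t-1},Z_R,x_t)$ when $R$ is a uniformly random $m$-subset of $[n]$.
\end{definition}

Our two learners differ in how they turn votes into outputs.

\begin{algo}[Soft plurality]\label{alg:soft}
In round $t$, draw $\hat y_t$ from $\varphi(P_t)$, where
\[
\varphi(P)(b)=\frac{(P(b)-\frac14)_+^2}{\sum_{b'}(P(b')-\frac14)_+^2},\qquad b\in\{+1,-1,\perp\}.
\]
\end{algo}

\begin{algo}[One subsample per stage]\label{alg:stage}
At the start of stage $i$, draw an independent uniform $m$-subset $R_i$ of $[n]$. Throughout the stage, output $\vote(V_{t-1},Z_{R_i},x_t)$.
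\end{algo}

\begin{theorem}\label{thm:upper}
Let $\VCdim(\C)\le d$ and $T\ge3d$.
\begin{enumerate}
\item[(a)] If $d\ln^2(T/d)\le K\le T$ and $n\ge T\sqrt{d/K}$, there is a learner that satisfies, for every $r$,
\[
\errmis\le10\,d\ln(eT/d)\qquad\text{and}\qquad\E[\errabs]=O\bigl(d+T\sqrt{dK}/n\bigr).
\]
\item[(b)] For all $r$ and $n$, there is a learner that satisfies, for every $K$,
\[
\E[\errmis]\le\tfrac52\,d\ln(eT/d)\qquad\text{and}\qquad\E[\errabs]\le 8d+32\,Tdr/n .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch for Theorem~\ref{thm:upper}}
We describe part (a), which uses Algorithm~\ref{alg:soft}. Both parts are proved in Appendix~\ref{app:upper}.

\paragraph{Bounding $\errmis$.}
Each wrong vote shrinks the number of labelings of its subsample by a third. A mistake requires a quarter of all subsamples to vote wrongly.

\paragraph{Bounding $\E[\errabs]$.}
Among any $m+1$ points, at most $4d$ receive the vote $\perp$ from the other $m$. It follows that a fresh point is abstained on with probability $O(d/m+I/n)$, where $I$ is the mutual information between $Z$ and the transcript. We show that round $t$ adds about $(m/n)(1-P_t(y_t))$ to $I$. The threshold in $\varphi$ is what produces the second factor. So $I$ is about $m/n$ times the number of injections and errors. The resulting inequality has the abstentions on both sides, and it can be solved once $mT/n^2$ is below a small constant.

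\paragraph{Choosing $m$.}
The abstention rate is then $O(d/m+Km/n^2)$, which is smallest at $m\approx n\sqrt{d/K}$.

\section{The Optimal Rate}
A third learner ignores the sample and predicts with any consistent hypothesis. Its error is $K+O(d\ln^2(T/d))$. One of our three learners is always optimal.

\begin{theorem}\label{thm:rate}
Let $d\ge2$, $T\ge3d$, $d\ln^2(T/d)\le K\le T$, $r\in[T]$ and $n\ge0$. Then
\[
\Rate(d,T,K,r,n)=\Theta\Bigl(d\ln\frac Td+\min\Bigl\{K,\ \frac{T\sqrt{dK}}n,\ \frac{Tdr}n\Bigr\}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The assumption $d\ge2$ is necessary, since classes of VC dimension one admit error $\tilde O(\sqrt T)$ with no sample \citep{GHMS}. For $d=2$ and $K=r=T$, error $O(\sqrt T)$ already requires $n=\Omega(T)$.

\section{Discussion}
A private sample wears out as the adversary probes it, and Theorem~\ref{thm:rate} gives the rate at which this happens. Several questions remain.

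\paragraph{Very small budgets.}
For $K<d\ln^2(T/d)$ we place the error only between orders $d\ln(T/d)$ and $d\ln^2(T/d)$.

\paragraph{Few mistakes with a small sample.}
When $n<T\sqrt{d/K}$ we know the combined error. We do not know whether a learner with $O(d\log T)$ mistakes can always match the abstention bound of Theorem~\ref{thm:lower}.

\paragraph{Natural classes.}
Our hard class comes from a very large finite group, and our bounds ignore computation. It would be interesting to find a geometric class on which probing succeeds.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Extending partial symmetries}
Every finite inverse monoid has a finite $F$-inverse cover \citep[Theorem~2.7]{ABO}. We use this result in its equivalent premorphism form \citep[Theorem~2.1]{ABO}, stated for monoids of partial bijections.

\begin{theorem}[\citet{ABO}]\label{thm:abo}
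Let $M$ be a set of partial bijections of a finite set $W$ that contains $\mathrm{id}_W$ and is closed under composition and inversion. There are a finite group $G$ and a map $\psi:G\to M$ such that $\psi(1)=\mathrm{id}_W$, $\psi(g^{-1})=\psi(g)^{-1}$, and $\psi(g)\circ\psi(h)$ is a restriction of $\psi(gh)$ for all $g,h\in G$. Moreover, every element of $M$ is a restriction of some $\psi(g)$.
\end{theorem}

The next step is the standard globalization of a partial action \citep{KLaw}.

\begin{lemma}\label{lem:action}
The group $G$ acts on a finite set $X\supseteq W$ so that, for $w\in W$, we have $gw\in W$ exactly when $\psi(g)$ is defined at $w$, and then $gw=\psi(g)(w)$.
\end{lemma}
\begin{proof}
On $G\times W$, declare $(g,w)\sim(h,w')$ if $\psi(h^{-1}g)(w)=w'$. The first three properties of $\psi$ give reflexivity, symmetry and transitivity. Let $X$ be the quotient, with the action $g'[g,w]=[g'g,w]$. The map $w\mapsto[1,w]$ is injective, and $[g,w]=[1,w']$ exactly when $\psi(g)(w)=w'$.
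\end{proof}

\subsection{The class}
Fix $N$ and $T$. The \emph{users} are the elements of $U=[N]$. A \emph{node} is a sequence
\[
v=\bigl((u_1,F_1,b_1),\dots,(u_s,F_s,b_s)\bigr),\qquad 1\le s\le T,\quad u_i\in U,\quad F_i\subseteq U,\quad b_i\in\{\pm1\},
\]
such that $u_l\in F_i$ whenever $i<l$ and $b_i=+1$. Write $(u(v),F(v),b(v))$ for its last entry. The node is \emph{positive} if $b(v)=+1$. Let $W$ consist of all users and nodes, and let $W_+$ be the set of positive nodes. Write $a\prec v$ if $a$ is a proper prefix of $v$.

An element $x\in W$ \emph{vouches} for a node $v$ if either $x$ is a user in $F(v)$, or $x$ is a node with $v\prec x$ and $u(x)\in F(v)$. A \emph{link} is a triple $(a,v,x)$ such that $a\in W_+$, $a\prec v$, and $x$ vouches for $v$. A set $Y\subseteq W$ is \emph{closed} if its nodes form a chain under $\prec$, and every link $(a,v,x)$ with $v,x\in Y$ has $a\in Y$.

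Let $M$ consist of $\mathrm{id}_W$ and all bijections between closed sets that preserve links in both directions. Clearly $M$ is closed under inversion. For composition, note first that intersections of closed sets are closed. Next, let $\theta:Y\to Y'$ be one of these bijections and let $Y''\subseteq Y'$ be closed. Then $\theta^{-1}(Y'')$ is closed. Indeed, its nodes lie in $Y$, so they form a chain. If $(a,v,x)$ is a link with $\theta v,\theta x\in Y''$, then $a\in Y$, so $(\theta a,\theta v,\theta x)$ is a link and $\theta a\in Y''$. The same applies to $\theta^{-1}$. Hence composites have closed domains and ranges, and they lie in $M$.

Let $G$, $\psi$ and $X_{N,T}$ be given by Theorem~\ref{thm:abo} and Lemma~\ref{lem:action}.

\begin{lemma}\label{lem:vc}
Among any three points of a translate of $W_+$, there are two such that every translate containing those two contains the third.
\end{lemma}
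\begin{proof}
After translating, assume the three points lie in $W_+$. For $g\in G$ put $\theta=\psi(g^{-1})$. A point $w\in W$ lies in $gW_+$ exactly when $\theta$ is defined at $w$ and $\theta w\in W_+$. In particular, if $\theta=\mathrm{id}_W$, then $gW_+$ contains all three points.

Suppose two of the points are incomparable. No closed set contains both. So if $gW_+$ contains both, then $\theta=\mathrm{id}_W$.

Otherwise the points form a chain $a\prec v\prec x$. Since $v$ is positive, $u(x)\in F(v)$, so $(a,v,x)$ is a link. Suppose $v,x\in gW_+$ and $\theta\ne\mathrm{id}_W$. The domain of $\theta$ is closed, so it contains $a$, and $(\theta a,\theta v,\theta x)$ is a link. The first entry of a link is positive, so $a\in gW_+$.
\end{proof}

Let $\X_0$ be the disjoint union of the sets $X_{N,T}$ over all $N$ and $T$. For each translate $gW_+$ in each of these pieces, let $\C_0$ contain the concept that is $+1$ exactly on $gW_+$. A shattered triple would lie in one such translate, so Lemma~\ref{lem:vc} gives $\VCdim(\C_0)\le2$.

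Put $k=\lfloor d/2\rfloor\ge d/3$. Let $\X$ consist of $k$ disjoint copies of $\X_0$ and one more point $*$. A concept in $\C$ labels $*$ negatively and uses any concept of $\C_0$ on each copy. Then $\VCdim(\C)\le2k\le d$.

\subsection{The adversary}
Set
\[
N=8(n+T),\qquad\rho=\frac K{24kT},\qquad\sigma=\sqrt{\rho T}.
\]
We work in the piece $X_{N,T}$ of each copy. We first describe an adversary with a fixed target, and randomize it in the next subsection. The target is positive exactly on the $k$ copies of $W_+$. The distribution $\D$ gives mass $\mu/(kN)$ to each user of each copy, and the remaining mass to $*$.

For each copy, the adversary keeps a sequence $v$, initially empty, and an \emph{active set} $A$, initially $U$. In every round it tosses the following fresh coins. It selects each of the $3k$ pairs of a copy and a \emph{move} with probability $\rho$, and otherwise selects nothing. Independently, it draws $p_t\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$, and then independent bits $\xi_{t,w}\sim\mathrm{Bernoulli}(p_t)$ for $w\in U$.

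If nothing is selected, or if the selected copy has $A=\emptyset$, the round is i.i.d. Otherwise the adversary draws $u$ uniformly from $A$, appends an entry to $v$, and injects the new $v$. The entry depends on the move:
\[
\text{positive: }(u,A,+1),\qquad\text{blank: }(u,\emptyset,-1),\qquad\text{probe: }(u,\{w\in A:\xi_{t,w}=1\},-1).
\]
Each user $w$ of each copy has a \emph{score}, initially $0$. When a probe in that copy receives an output $\hat y_t\ne-1$, the score of every active user $w$ changes by
\[
\chi_{t,w}=\frac{\xi_{t,w}-p_t}{\sqrt{p_t(1-p_t)}} .
\]
Given $p_t$, this variable has mean $0$ and variance $1$. Users leave the active set in three ways.
\begin{enumerate}
\item A user that appears on an i.i.d.\ round is removed after that round.
\item At the end of each stage, every user with score above $2\sigma$ is \emph{accused} and removed.
\item After the $K$th injection, all active sets are emptied.
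\end{enumerate}
Active sets only shrink, so each injected sequence is a node. There are at most $K$ injections, and outputs are consulted only at the ends of stages. The adversary therefore obeys the protocol. Given the past, each round is i.i.d.\ with probability at least $1-3k\rho\ge1/2$.

\subsection{What the learner can see}
The group $G^k$ acts on $\X$, with each factor acting on the piece $X_{N,T}$ of its own copy and fixing all other points. This action preserves $\C$. The adversary of Theorem~\ref{thm:lower} draws $g\in G^k$ uniformly and translates the target, the distribution and all injections by $g$. Equivalently, we keep the adversary above, and let the learner draw $g$ and apply it to every point it receives. We take this second view.

An \emph{input} $\omega_t$ consists of the labeled sample, the labeled stream before round $t$, and $x_t$. Let $\Lambda(\hat y_{1:t}\mid\omega_t)$ be the probability that the learner produces the outputs $\hat y_{1:t}$ when fed $\omega_t$. Because $g$ is uniform, $\Lambda$ is unchanged if one element of $G^k$ is applied to all points of $\omega_t$.

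Let $\Fcal_t$ record the sample together with the adversary's coins, the stream and the outputs before round $t$. It omits $g$ and the learner's other coins. These omitted coins affect the rest of the process only through the outputs. So, given $\Fcal_t$, the adversary's coins in round $t$, and $x_t$, the law of $\hat y_t$ is
\begin{equation}\label{eq:kernel}
\Lambda(\hat y_{1:t}\mid\omega_t)\big/\Lambda(\hat y_{1:t-1}\mid\omega_{t-1}).
\end{equation}

Fix a copy. Let $H$ be the set of its users that occur in $Z$, and let $v$ and $A_t$ be its sequence and active set at the start of round $t$. We consider two kinds of \emph{candidates} for $x_t$:
\begin{itemize}
\item a node extending $v$ by an entry $(u,F,b)$ with $u\in A_t$ and $F\subseteq A_t$, which has \emph{signature} $(u,F\cap H)$;
\item a user $u\in A_t\setminus H$, which has signature $(u,\emptyset)$.
\end{itemize}

\begin{lemma}\label{lem:signature}
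Given $\Fcal_t$, the law \eqref{eq:kernel} is the same for any two candidates with the same signature.
\end{lemma}
\begin{proof}
Let $Y$ be the set of points of this copy received before round $t$. It consists of $H$, the users seen in the stream, and the nonempty prefixes of $v$. Let $x$ be a candidate with signature $(u,B)$. Then $x\notin Y$. The set $Y\cup\{x\}$ is closed, because its nodes are all the nonempty prefixes of one sequence. Users seen in the stream are not active. Hence the links in $Y\cup\{x\}$ that involve $x$ are exactly
\begin{align*}
&(a,v',x)\quad\text{with }a\in W_+,\ a\prec v'\preceq v,\ u\in F(v'),\\
&(a,x,w)\quad\text{with }a\in W_+,\ a\preceq v,\ w\in B.
\end{align*}
This list depends only on the signature. So if $x'$ has the same signature, the map that fixes $Y$ and sends $x$ to $x'$ lies in $M$. By Theorem~\ref{thm:abo} and Lemma~\ref{lem:action}, some element of $G$ extends it. Acting by this element on this copy alone carries one input to the other.
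\end{proof}

Suppose $A_t\ne\emptyset$. For $B\subseteq A_t\cap H$, let $f_t^b(B)$ be the probability of the output $b$ under the signature $(u,B)$, averaged over $u\in A_t$. Define
\[
f_t=f_t^{+1}+f_t^{\perp},\qquad\Delta_t=f_t(A_t\cap H)-f_t(\emptyset).
\]
If $A_t=\emptyset$, put $\Delta_t=0$.

\subsection{Tracing the sample}
We continue with a fixed copy, and write $s_w$ for the final score of user $w$.

\begin{lemma}\label{lem:innocent}
For every $t$, $\E|A_t\setminus H|\ge N/2$.
\end{lemma}
\begin{proof}
Condition on $Z$ and let $w\notin H$. By Lemma~\ref{lem:signature}, the output on a probe is conditionally independent of $\xi_{t,w}$ given the past and the other coins. So the score of $w$ is a martingale, and each increment has second moment at most $\rho$. Thus $\E[s_w^2\mid Z]\le\sigma^2$. Scores do not change after removal, so $w$ is accused with probability at most $1/4$.

The expected number of injections is at most $3k\rho T=K/8$. So the third removal rule applies with probability at most $1/8$. Finally, at most $n+T=N/8$ users occur in the sample or the stream. The three losses add up to at most $N/2$.
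\end{proof}

\begin{lemma}\label{lem:trace}
$\sum_{t=1}^T\E\Delta_t\le T/4$.
\end{lemma}
\begin{proof}
Condition on $\Fcal_t$, with $A_t\neq\emptyset$, and on a probe in this copy. Put $B=\{w\in A_t\cap H:\xi_{t,w}=1\}$, and let $h(p)=\E[f_t(B)\mid p_t=p]$. This is a polynomial with $h(1)-h(0)=\Delta_t$. Differentiating the Bernoulli probabilities gives
\[
\E\Bigl[f_t(B)\sum_{w\in A_t\cap H}\chi_{t,w}\Bigm|p_t=p\Bigr]=\sqrt{p(1-p)}\,h'(p).
\]
Integrating against the density of $p_t$ yields $\Delta_t/\pi$. By Lemma~\ref{lem:signature}, this is the expected change in the total score of $H$. Therefore
\begin{equation}\label{eq:score}
\E\sum_{w\in H}s_w=\frac\rho\pi\sum_{t=1}^T\E\Delta_t .
\end{equation}

Fix a user $w$. Let $Y_i$ be the sum of $|\chi_{t,w}|$ over the rounds of stage $i$ in which the coins select a probe in this copy. The score of $w$ is at most $2\sigma$ at the start of the last stage in which $w$ is active. Hence $s_w\le2\sigma+\max_iY_i$. The coins are independent across rounds and independent of $Z$. Since $\E Y_i\le2\rho T/r$ and $\sum_i\mathrm{Var}(Y_i)\le\rho T$,
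\[
\E\max_iY_i\le\max_i\E Y_i+\Bigl(\sum_i\mathrm{Var}(Y_i)\Bigr)^{1/2}\le\frac{2\rho T}r+\sigma .
\]
Now use \eqref{eq:score}, $\E|H|\le n\mu/k$, $\sigma/\rho=T/\sigma$, and $k\sigma=\sqrt{kK/24}\ge\sqrt{dK/72}$:
\[
\sum_t\E\Delta_t\le\pi n\mu T\Bigl(\frac3{k\sigma}+\frac2{kr}\Bigr)
\le\frac{\pi(3\sqrt{72}+6)\,n\mu T}{\min\{\sqrt{dK},dr\}}\le\frac T4 .
\]
The last step uses $\pi(3\sqrt{72}+6)<100$.
\end{proof}

\subsection{Completing the proof}
Given $\Fcal_t$, let $\mathrm{mis}_t$ and $\mathrm{abs}_t$ be the probabilities of a mistake and of a charged abstention on a point of the fixed copy in round $t$. Suppose $A_t\ne\emptyset$. Blank and positive moves give
\[
\mathrm{mis}_t\ge\rho\bigl(f_t^{+1}(\emptyset)+1-f_t(A_t\cap H)\bigr).
\]
Each user in $A_t\setminus H$ arrives on an i.i.d.\ round with probability at least $\mu/(2kN)$. By Lemma~\ref{lem:signature},
\[
\mathrm{abs}_t\ge\frac\mu{2k}\cdot\frac{|A_t|f_t^\perp(\emptyset)-|A_t\cap H|}N
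\ge\frac\mu{2k}\Bigl(f_t^\perp(\emptyset)-1+\frac{|A_t\setminus H|}N\Bigr).
\]
Combining the two,
\[
\frac{\mathrm{mis}_t}\rho+\frac{2k}\mu\,\mathrm{abs}_t\ge\frac{|A_t\setminus H|}N-\Delta_t .
\]
This also holds when $A_t=\emptyset$. Take expectations and sum over all rounds and copies. Lemmas~\ref{lem:innocent} and~\ref{lem:trace} give
\[
\frac{24kT}K\,\E[\errmis]+\frac{2k}\mu\,\E[\errabs]\ge\frac{kT}4 .
\]
Dividing by $kT/4$ proves the theorem. \qed

\begin{remark}
The sample must be private to be of any use. An adversary who sees $Z$ can start with $A=U\setminus H$. Then $\Delta_t=0$ always, and the theorem holds with $\mu=1$ for every $n$.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We condition on $\D$ and $c^\star$ throughout, and assume $d\le m\le n/2$ in the lemmas. For an $m$-subset $R$ of $[n]$, define
\[
\alpha(V,R)=\Pr_{x\sim\D}[\vote(V,Z_R,x)=\perp],\qquad\beta(V,R)=\sum_{i\notin R}\1[\vote(V,Z_R,z_i)=\perp].
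\]
We write $\E_R$ for the average over all such $R$.

\begin{lemma}\label{lem:votes}
(i) On every run, $\sum_tP_t(-y_t)\le\frac52d\ln(em/d)$.

(ii) For every $Z$ and every nonempty $V\subseteq\C$, $\E_R\,\beta(V,R)\le4d(n-m)/m$.
\end{lemma}
\begin{proof}
(i) Fix $R$. The count $\Gamma(V_t,Z_R)$ is nonincreasing and at least $1$. It starts at no more than $(em/d)^d$, by the Sauer--Shelah lemma. Whenever $R$ votes $-y_t$, the count is multiplied by at most $2/3$. So $R$ votes wrongly at most $d\ln(em/d)/\ln(3/2)$ times. Average over $R$.

(ii) Fix an $(m+1)$-subset $R'$, and let $E$ be the set of labelings of $Z_{R'}$ realized by $V$. Let $e_i$ count the pairs in $E$ that differ only in coordinate $i$. The one-inclusion graph bound of \citet{HLW} states that $\sum_ie_i\le d|E|$. For $R=R'\setminus\{i\}$,
\[
\Gamma(V,Z_R)=|E|-e_i,\qquad\Gamma(V_{z_i\to+1},Z_R)+\Gamma(V_{z_i\to-1},Z_R)=|E| .
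\]
If $R$ votes $\perp$ on $z_i$, then $|E|>\frac43(|E|-e_i)$, that is, $e_i>|E|/4$. This holds for at most $4d$ indices $i$. Summing over $R'$ gives $\sum_R\beta(V,R)\le4d\binom n{m+1}=4d\frac{n-m}{m+1}\binom nm$.
\end{proof}

\subsection{The information leaked by one output}
Let $n$ be even, and put $L=\lfloor n/(2m)\rfloor\ge n/(4m)$. Fix $\eta\in(0,1]$. For a label $y$ and a distribution $P$ on $\{\pm1,\perp\}$, define a smoothed version of $\varphi(P)$ by
\[
Q_y(P)(b)=\frac{\varphi(P)(b)+\lambda}{1+3\lambda},\qquad\text{where }\lambda=\eta+\frac{1-P(y)}L .
\]

\begin{lemma}\label{lem:leak}
Fix $Z$, $V$, $x$ and $y$. For $J\subseteq[n]$, let $P^J$ be the distribution of $\vote(V,Z_R,x)$ for a uniform $m$-subset $R$ of $J$. Put $P=P^{[n]}$ and $\varepsilon=1-P(y)$. For a uniformly random $J$ of size $n/2$,
\[
\E_J\,\KL\bigl(\varphi(P)\,\|\,Q_y(P^J)\bigr)\le6\eta+O\Bigl(\frac\varepsilon L+\frac{\varepsilon\ln(4/\eta)}{L^2}\Bigr).
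\]
\end{lemma}
\begin{proof}
\textbf{Moments.} Let $\tau=\|P^J-P\|_2$. Draw independent uniform $m$-subsets $R_1,\dots,R_L$ of $[n]$, and let $J$ be a uniform superset of their union of size $n/2$. By symmetry, $J$ is uniform, and given $J$ each $R_i$ is a uniform $m$-subset of $J$. So $P^J=\E[\hat P\mid J]$, where $\hat P$ is the empirical distribution of the $L$ votes. These votes are i.i.d.\ with law $P$. Jensen's inequality and the binomial moments give
\[
\E P^J=P,\qquad\E(P^J(b)-P(b))^2\le\frac{P(b)}L,\qquad\E(P^J(b)-P(b))^4\le\frac{4P(b)}{L^2}.
\]
The coordinates of $P^J-P$ sum to zero, so $\tau^2\le3\sum_{b\ne y}(P^J(b)-P(b))^2$. Hence
\begin{equation}\label{eq:moments}
\E\tau^2\le3\varepsilon/L,\qquad\E\tau^4\le72\varepsilon/L^2 .
\end{equation}

\textbf{Smoothness.} Write $a=\varphi(P)$, $a'=\varphi(P^J)$ and $\delta_b=|\sqrt{a_b}-\sqrt{a'_b}|$. The vector $(P-\frac14)_+$ has norm at least $1/12$. So $\sqrt a$ is $12$ times its projection onto the Euclidean ball of radius $1/12$, and likewise for $\sqrt{a'}$. Projections are $1$-Lipschitz, so $\|\delta\|_2\le12\tau$.

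Let $\lambda=\eta+(1-P^J(y))/L$, and let $\kappa$ denote the divergence in the statement. Using $\ln z\le z-1$,
\[
\kappa\le\sum_b\frac{a_b^2}{a'_b+\lambda}-1+3\lambda=\sum_b\frac{(a_b-a'_b-\lambda)^2}{a'_b+\lambda}\le6\lambda+2\sum_b\frac{(a_b-a'_b)^2}{a'_b+\lambda}.
\]
Since $(a_b-a'_b)^2\le8\delta_b^2a'_b+2\delta_b^4$, we obtain
\begin{equation}\label{eq:kl}
\kappa\le6\lambda+16\|\delta\|_2^2+4\|\delta\|_2^4/\lambda .
\end{equation}

\textbf{Cases.}
\begin{enumerate}
\item If $1-P^J(y)\ge1/8$, then $\lambda\ge1/(8L)$, and \eqref{eq:kl} gives $\kappa\le6\lambda+O(\tau^2+L\tau^4)$.
\item If $1-P^J(y)<1/8$ and $\varepsilon\le1/4$, then $a$ and $a'$ are both the point mass at $y$. So $\kappa\le6\lambda$.
\item If $1-P^J(y)<1/8$ and $\varepsilon>1/4$, then $\tau>1/8$. Every entry of $Q_y(P^J)$ is at least $\eta/4$, so $\kappa\le\ln(4/\eta)\le8^4\tau^4\ln(4/\eta)$.
\end{enumerate}
In all cases $\kappa\le6\lambda+O\bigl(\tau^2+(L+\ln(4/\eta))\tau^4\bigr)$. Now apply \eqref{eq:moments} and $\E\lambda=\eta+\varepsilon/L$.
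\end{proof}

\subsection{From leakage to abstentions}
Run Algorithm~\ref{alg:soft}. Let the transcript $\Pi$ consist of the adversary's coins and $(q_t,x_t,\hat y_t)_{t\le T}$. Define
\[
I=I(Z;\Pi),\qquad\mathsf A=\sum_{t=1}^T\E\bigl[\1[q_t=0]\,P_t(\perp)\bigr].
\]

\begin{lemma}\label{lem:info}
If $n$ is even, $T\ge3d$ and $L\ge\ln(T/d)$, then for a universal constant $C$,
\[
I\le12d+\frac{Cm}n\Bigl(K+\tfrac52d\ln(em/d)+\mathsf A\Bigr).
\]
\end{lemma}
\begin{proof}
Let $|J|=n/2$. Since $Z_J$ and $Z_{J^c}$ are independent,
\[
I=I(Z_J;\Pi)+I(Z_{J^c};\Pi\mid Z_J)\le I(Z_J;\Pi\mid Z_{J^c})+I(Z_{J^c};\Pi\mid Z_J).
\]
Averaging over $J$ gives $I\le2\,\E_J\,I(Z_{J^c};\Pi\mid Z_J)$.

Let $P_t^J$ be the version of $P_t$ that uses only subsets of $J$. Consider a reference process with the same adversary, in which $\hat y_t$ is drawn from $Q_{c^\star(x_t)}(P_t^J)$. Its law depends on $Z$ only through $Z_J$. So $I(Z_{J^c};\Pi\mid Z_J)$ is at most the expected divergence of the true law of $\Pi$ given $Z$ from the reference law. The two processes differ only in how outputs are drawn. By the chain rule,
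\[
I\le2\sum_t\E\,\E_J\,\KL\bigl(\varphi(P_t)\,\|\,Q_{y_t}(P_t^J)\bigr).
\]
The outer expectation is under the true process, which does not involve $J$. Apply Lemma~\ref{lem:leak} with $\eta=d/T$, for which $\ln(4/\eta)\le3L$. This gives
\[
I\le12d+O(m/n)\sum_t\E[1-P_t(y_t)].
\]
Injected rounds contribute at most $K$ to the sum. On the other rounds, write $1-P_t(y_t)=P_t(-y_t)+P_t(\perp)$ and use Lemma~\ref{lem:votes}(i).
\end{proof}

\begin{lemma}\label{lem:gen}
$\mathsf A\le T(6d/m+4I/n)$.
\end{lemma}
\begin{proof}
Fix $t$ and $R$. Write $\alpha=\alpha(V_{t-1},R)$ and $\beta=\beta(V_{t-1},R)$, which are functions of $(Z,\Pi)$. Put $\Phi=(n-m)\alpha/2-\beta\ln2$. Under the product of the marginal laws of $Z$ and $\Pi$, the variable $\beta$ is $\mathrm{Binomial}(n-m,\alpha)$ given $(Z_R,\Pi)$. So under that law,
\[
\E e^\Phi=\E\bigl[e^{(n-m)\alpha/2}(1-\alpha/2)^{n-m}\bigr]\le1 .
\]
The Donsker--Varadhan inequality then gives $\E\Phi\le I$ under the true law. Average over $R$ and apply Lemma~\ref{lem:votes}(ii):
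\[
\E\,\E_R\,\alpha(V_{t-1},R)\le\frac{8d\ln2}m+\frac{2I}{n-m}\le\frac{6d}m+\frac{4I}n .
\]
On an i.i.d.\ round, $x_t$ is independent of $Z$ and the past. So the left side bounds $\E[\1[q_t=0]P_t(\perp)]$.
\end{proof}

\subsection{Proof of part (a)}
By discarding at most one point, we may assume that $n$ is even and $n\ge\frac12T\sqrt{d/K}$. Put $c=\min\{1/4,1/(16C)\}$. If $n<\sqrt{dK}/c$, a learner that always abstains meets the claim. Otherwise, run Algorithm~\ref{alg:soft} with
\[
m=\min\bigl\{T,\lfloor cn\sqrt{d/K}\rfloor\bigr\}.
\]
Then $d\le m\le n/2$ and $L\ge n/(4m)\ge\sqrt{K/d}\ge\ln(T/d)$.

The output $b$ is possible only if $P_t(b)>1/4$. Hence
\[
\errmis\le4\sum_tP_t(-y_t)\le10\,d\ln(eT/d)\qquad\text{and}\qquad\E[\errabs]\le4\mathsf A .
\]
Since $\frac52d\ln(eT/d)\le5K$, Lemmas~\ref{lem:info} and~\ref{lem:gen} give
\[
\mathsf A\le\frac{6dT}m+\frac{48dT}n+\frac{4CmT}{n^2}(6K+\mathsf A).
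\]
Here $4CmT/n^2\le4CcT\sqrt{d/K}/n\le8Cc\le1/2$. As $\mathsf A$ is finite, we conclude that
\[
\mathsf A=O\Bigl(\frac{dT}m+\frac{mKT}{n^2}\Bigr)=O\Bigl(d+\frac{T\sqrt{dK}}n\Bigr).
\]
This proves part (a). \qed

\subsection{Proof of part (b)}
If $n<2dr$, a learner that always abstains meets the claim. Otherwise, run Algorithm~\ref{alg:stage} with $m=\min\{T,\lfloor n/(2r)\rfloor\}\ge d$.

Let round $t$ lie in stage $i$. The adversary has seen no output of this stage, so $R_i$ is independent of $(Z,V_{t-1},x_t)$. The probability of a mistake is therefore $\E P_t(-y_t)$. Lemma~\ref{lem:votes}(i) gives the mistake bound.

Now condition on $R_1,\dots,R_i$. At least $n/2$ indices $l$ lie outside their union. For each of them, $z_l$ is a draw from $\D$ independent of $(V_{t-1},Z_{R_i})$. Hence
\[
\frac n2\,\E\,\alpha(V_{t-1},R_i)\le\E\,\beta(V_{t-1},R_i)\le\frac{4dn}m .
\]
The last step uses Lemma~\ref{lem:votes}(ii) and the independence of $R_i$ from $(Z,V_{t-1})$. Thus $\E[\errabs]\le8dT/m\le8d+32Tdr/n$. \qed

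\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
\textbf{Upper bound.} Consider a learner that, before each round, picks a hypothesis consistent with the history and predicts with it. Generate the i.i.d.\ instances from one infinite sequence drawn in advance. The hypothesis used on the $(i+1)$st of them is independent of that instance and consistent with the first $i$. For $i\ge d$, the largest error of a hypothesis consistent with $i$ i.i.d.\ examples has expectation $O(d\ln(ei/d)/i)$ \citep{BEHW}. Summing over $i$, this learner has combined error at most $K+O(d\ln^2(T/d))=O(K)$.

This covers the case in which the minimum equals $K$. If the minimum equals $T\sqrt{dK}/n$, then $n\ge T\sqrt{d/K}$, and Theorem~\ref{thm:upper}(a) applies. In the remaining case, use Theorem~\ref{thm:upper}(b).

\textbf{Lower bound.} Theorem~\ref{thm:lower} gives $\Rate\ge\min\{K/96,\mu T/8\}$. Since $K\le T$, this is at least a constant times the minimum in the statement.

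For the logarithmic term we use the standard example of $d$ thresholds. Let $\D$ be uniform on $[d]\times[0,1]$, and give each of the $d$ intervals an independent uniform threshold. Make no injections. The unlabeled sample is independent of the target, and abstaining is no better than guessing.

Given the past, each threshold is uniform on a subinterval. If that subinterval has length $\ell$, any prediction on a fresh point of the same interval errs with probability at least $\ell/4$. After $i$ points have fallen in the interval, the expectation of $\ell$ is the expected sum of the squares of $i+1$ gaps, which is at least $1/(i+1)$. By Jensen's inequality, the expected error in round $t$ is at least $\frac d{4(d+t-1)}$. Summing over $t$ gives $\Rate\ge\frac d4\ln(1+T/d)$. The larger of the two lower bounds is at least half their sum.
\end{proof}
\end{document}
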